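# An Asymptotically Exact Power–Storage–Memory Tradeoff for Wireless Powered Networks With Unknown Smooth Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we determine how closely a wireless powered communication network (WPCN) can approach its minimum transmission power when the controller is not told the channel and traffic statistics. The controller is time-invariant, has $M$ memory states, and reads the $d=2N$ energy and data queues of $N$ nodes at a fixed finite resolution. Nodes may waste energy, pad their buffers, and drop data at a penalty. Channels and arrivals are bounded and i.i.d. over frames. Their density belongs to a known compact convex class of smooth, mutually comparable densities for which all optimal Lagrange multipliers are positive. Let $V^d$ be $M$ times the product of the queue capacities. If $V\to\infty$ and each capacity is at least $V^{1/2+\alpha}$ for a fixed $\alpha>0$, the minimax excess power is $(\kappa^*+o(1))/V$ with an explicit constant $\kappa^*$. More generally, a continuous profile of excess power over the multipliers is achievable if and only if it satisfies a Kraft-type inequality. When the possible multipliers fill a set of positive volume, no memoryless controller can improve the order of the tradeoff given by Lyapunov optimization. The lower bound is proved by optimal transport and is attained by a deterministic controller.

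**Index Terms**—Wireless powered communication networks, Lyapunov optimization, finite storage, finite memory, optimal transport.

## I. INTRODUCTION

Radio frequency energy transfer lets an access point (AP) run a network of devices that have no other power supply. In a wireless powered communication network (WPCN), the AP beams energy on the downlink, and the nodes spend it on uplink data [1]–[3]. Most of the radiated energy is lost in propagation, so it pays to wait for good channels. Waiting requires batteries and data buffers, and a small device has little of either.

Choi and Kim [1] designed an online WPCN controller by Lyapunov optimization [4], and later controllers use the same method [5], [6]. The attraction of their algorithm is that it needs neither statistics nor history. With parameter $\lambda$, it exceeds the minimum power by $O(1/\lambda)$ and uses batteries and mean backlogs of size $O(\lambda)$. They point out that limited buffers force a compromise in the choice of $\lambda$. This leaves two questions. Is the compromise forced on every controller that knows so little? What is the best possible compromise?

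In this paper, we answer both questions for bounded, smooth fading and finite-resolution queue readings, under Assumptions 1 and 2 in Section III-B. Let $\ell_1,\dots,\ell_{2N}$ be the battery and buffer capacities, and let the controller have $M$ memory states. Suppose that the set $\Theta$ of possible optimal multipliers has positive volume and that all capacities grow as in (16). We prove that the least worst-case excess power, including a penalty for dropped data, is

$$
(1+o(1))\,\frac N2\left(\frac{\int_\Theta \mathcal D(p)\,dp}{M\,\ell_1\cdots\ell_{2N}}\right)^{1/(2N)}. \tag{1}
$$

Here $\mathcal D(p)$ is the largest determinant of the covariance of the optimal queue increments among the distributions with multiplier $p$. Theorem 1 also identifies every continuous way in which the excess power can be spread over $\Theta$.

In related work, Berry and Gallager [7] showed that excess power $\epsilon$ requires delay $\Omega(\epsilon^{-1/2})$ even with known statistics. Neely [8] matched this order up to a logarithm without statistics, by keeping auxiliary queues. The algorithms in [9], [10] reduce the backlog by using virtual queues or learned multipliers, and [11] studies finite batteries and buffers in an energy harvesting node. These works do not charge for the memory of the controller. Xu and Zhong [12] do, but their criterion is the capacity region under noisy observations. The closest result in spirit is that of Leighton and Rivest [13], who showed that the best $S$-state estimator of a probability has mean square error of order $1/S$; see also [14]. In our problem, the queues must hold the estimate and absorb the fluctuations at the same time. They are also coupled, and we seek the exact constant.

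For the lower bound, we use a Lyapunov function that depends on the controller under test. It is the convex potential that transports the queue distribution to a Gaussian. This adapts the transport proof of the logarithmic Sobolev inequality by Cordero-Erausquin [15]. It shows that each multiplier occupies a definite volume of states, and we add up these volumes in the manner of Rissanen [16]. For the upper bound, we pack pieces of quadratic Lyapunov functions into the state space. This construction builds on the attraction of queues to multipliers [9] and on the rare transitions of Hellman and Cover [17].

The result has two main implications. First, within our model, the order of the tradeoff in [1] cannot be improved without memory, although the bound in [7] leaves room for a quadratic improvement. Second, batteries, buffers, and memory enter (1) only through their product, so each can replace the others at an exact rate.

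Section II describes the model, and Section III studies the problem with known statistics. Section IV gives the lower bound, the controller, and the main theorem. Section V draws design consequences, and Section VI concludes.

## II. SYSTEM MODEL

### A. Network Model

An AP with $K$ energy antennas serves $N$ nodes, where $K$ and $N$ are fixed. In frame $t$, node $n$ has an energy channel $g_{t,n}\in\mathbb C^{1\times K}$, a data channel $h_{t,n}\in\mathbb C$, and $A_{t,n}$ new bits. The collection $\omega_t$ of these variables is i.i.d. over frames, with a law $F$ on

$$
\Omega=\{\|g_n\|<g_{\max},\ |h_n|<h_{\max},\ 0<A_n<A_{\max}\ \text{for all } n\}.
$$

Dependence across nodes is allowed.

As in [1], the AP selects a beam $w_t$ with $\|w_t\|^2\le P_{\max}$. It also selects transmission energies $C_{t,n}\in[0,\rho_{\max}]$, at most one of which is nonzero. With physical constants absorbed into the channels and into $W$, the power, the harvested energy, and the rate are

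$$
P_t=\|w_t\|^2,\qquad R_{t,n}=|g_{t,n}w_t|^2,\qquad D_{t,n}=W\ln(1+|h_{t,n}|^2C_{t,n}). \tag{2}
$$

### B. Energy Queue and Data Queue Model

Node $n$ stores energy $B_{t,n}\in[0,\ell_n]$ and data $Q_{t,n}\in[0,\ell_{N+n}]$. Let $d=2N$. The vector $X_t\in\mathcal X=\prod_{i=1}^d[0,\ell_i]$ lists the battery deficits $\ell_n-B_{t,n}$ and then the backlogs $Q_{t,n}$. Its nominal increment is

$$
\xi_t=(C_t-R_t,\ A_t-D_t), \tag{3}
$$

and its actual increment is

$$
\zeta_t=X_{t+1}-X_t=\xi_t+s_t-(0,o_t). \tag{4}
$$

The waste $s_t\in\mathbb R_+^d$ consists of spilled or dissipated energy, unused rate, and padding bits. The vector $o_t\in\mathbb R_+^N$ is dropped data, which costs $\gamma$ per bit.

The controller must keep $C_{t,n}\le B_{t,n}$. It may order waste and drops of up to $s_{\max}$ per entry. The new state is then projected onto $\mathcal X$, and the correction is counted in $s_t$ and $o_t$. A deficit above the battery capacity is corrected by reducing the ordered dissipation. All terms in (4) are therefore bounded.

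### C. Controller Model

The controller sees the *reading* $Y_t=\lfloor X_t/\Delta\rfloor$, where the resolution $\Delta>0$ is fixed but may be arbitrarily fine. The cube of points in $\mathbb R^d$ with a given reading is a *cell*. Some limit on precision is needed, since the digits of a real battery level could otherwise serve as unlimited memory. We assume $\Delta<P_{\max}g_{\max}^2$ and $s_{\max}\ge\Delta+A_{\max}+P_{\max}g_{\max}^2$.

The controller also has a memory state $m_t\in\{1,\dots,M\}$. It is a time-invariant, possibly randomized map from $(Y_t,m_t,\omega_t)$ to the action and to $m_{t+1}$. Clocks, virtual queues, and estimates all count as memory. For $M=1$, this class contains the stationary policies of [1, eq. (37)] applied to the readings. A *system* is a choice of capacities, $M$, a controller, and an initial state.

## III. POWER MINIMIZATION WITH KNOWN STATISTICS

### A. Optimization Problem Formulation

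The benchmark is the continuous version of [1, eqs. (40)–(46)], with the peak power limit:

$$
P^*(F)=\min\{\mathbb E_F[P]:\ \mathbb E_F[\xi]\le0\}. \tag{5}
$$

The minimum is over rules that choose $(w,C)$ from $\omega$. We call a multiplier $p=(y,z)\in\mathbb R_+^N\times\mathbb R_+^N$ a *price*. Define

$$
\mathcal L(p,\omega)=\min_{w,C}\,[P+p^T\xi]=-P_{\max}(\lambda_1-1)^+-\max_n\sigma_n+z^TA, \tag{6}
$$

where $\lambda_1$ is the largest eigenvalue of $\sum_ny_ng_n^Hg_n$ and

$$
\sigma_n=\max_{0\le C\le\rho_{\max}}\,[z_nW\ln(1+|h_n|^2C)-y_nC]. \tag{7}
$$

The dual function is $q_F(p)=\mathbb E_F[\mathcal L(p,\omega)]$. We call the minimizer in (6) the *price rule* and write $(P_p,\xi_p)$ for its outcome. Algorithms 1 and 2 of [1] are the price rule with $y$ proportional to the deficits and $z$ proportional to the backlogs.

### B. Class of Distributions

The designer knows only that $F$ belongs to a class $\mathcal F$.

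**Assumption 1:** $\mathcal F$ is a convex set of densities that is compact in the $C^2$ norm on the ambient Euclidean space. Each density is positive on $\Omega$ and zero elsewhere. For some $\Lambda$, we have $F\le\Lambda F'$ for all $F,F'\in\mathcal F$.

**Assumption 2:** Each $q_F$ has a maximizer $p_F$ in $\mathcal P=\{(y,z):y>0,\ 0<z<\gamma\mathbf 1\}$.

Assumption 2 says that every constraint in (5) has a positive price and that sending a bit is cheaper than dropping it.

### C. Dual Function Analysis

Let $\Sigma_F(p)=\mathbb E_F[\xi_p\xi_p^T]$, $\Sigma_F=\Sigma_F(p_F)$, and $H_F=-\nabla^2q_F(p_F)$.

**Lemma 1:** The following hold under Assumptions 1 and 2.

1. For $p\in\mathcal P$, the outcome $(P_p,\xi_p)$ is almost surely unique, and $\nabla q_F(p)=\mathbb E_F[\xi_p]$. The quantities $\nabla q_F(p)$, $\nabla^2q_F(p)$, and $\Sigma_F(p)$ exist and are continuous in $(F,p)$.
2. The matrix $H_F$ is positive definite, and $p_F$ is unique and continuous in $F$.
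3. The sum of $N$ independent copies of $\xi_{p_F}$ has a nonzero absolutely continuous component. Hence $\Sigma_F$ is positive definite.

*Proof:* See Appendix A.

Since $\mathbb E_F[\xi_{p_F}]=0$, the price rule at $p_F$ solves (5), and $P^*(F)=q_F(p_F)$. Define

$$
\Theta=\{p_F:F\in\mathcal F\},\qquad \mathcal D(p)=\max\{\det\Sigma_F:\ p_F=p\}. \tag{8}
$$

By compactness, $\Theta$ is compact and $\mathcal D$ is upper semicontinuous. Appendix A also shows that the assumptions hold, with $\Theta$ of positive volume, for arbitrarily small classes around any symmetric, strictly feasible network with such a density.

## IV. OPTIMAL QUEUE-BASED CONTROL WITH UNKNOWN STATISTICS

### A. Control Problem Formulation

Assumptions 1 and 2 are in force from now on. Write $\langle Z\rangle=\limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^\tau\mathbb E[Z_t]$. The *excess power* of a system is

$$
\mathcal E_F=\langle P+\gamma\mathbf 1^To\rangle-P^*(F). \tag{9}
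$$

In Section IV-B, we also allow infinite data buffers, provided that $\langle\|X\|\rangle<\infty$. Since increments are bounded, this condition implies $\mathbb E\|X_\tau\|/\tau\to0$.

For every $p\in\mathcal P$, (4) and (6) give

$$
P_t+\gamma\mathbf 1^To_t+p^T\zeta_t\ \ge\ P_t+p^T\xi_t\ \ge\ \mathcal L(p,\omega_t). \tag{10}
$$

The increments telescope, so

$$
\mathcal E_F=\langle r\rangle,\qquad r_t=P_t+\gamma\mathbf 1^To_t+p_F^T\zeta_t-\mathcal L(p_F,\omega_t)\ge0. \tag{11}
$$

For the rule that the controller uses at reading $k$ and memory state $m$, define

$$
r_F(p;k,m)=\mathbb E_F[P+p^T\xi-\mathcal L(p,\omega)]\ge0. \tag{12}
$$

As a function of $p$, this is an affine function minus $q_F(p)$.

A *profile* is a continuous function $\kappa:\Theta\to(0,\infty)$. We ask when the excess power can be as small as $\kappa(p_F)/V$ for all $F$ at once. The answer is governed by

$$
I(\kappa)=\int_\Theta\mathcal D(p)\left(\frac d{4\kappa(p)}\right)^d dp. \tag{13}
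$$

### B. Lower Bound

The first lemma shows that a controller that is good for one law must use nearly optimal rules on a large volume of states.

**Lemma 2:** Fix $F$. Consider a sequence of systems, numbers $\epsilon\to0$, and finite sets $\mathcal S$ of readings such that $\mathcal E_F<\epsilon$ and $\langle\mathbb 1\{Y\notin\mathcal S\}\rangle\to0$. With $\beta=d/(2\epsilon)$,

$$
\liminf\ \Big(\frac2{\pi\beta}\Big)^{d/2}\Delta^d\sum_{k\in\mathcal S}\sum_{m=1}^Me^{-\beta r_F(p_F;k,m)}\ \ge\ \frac{\det\Sigma_F}{\sqrt{\det H_F}}. \tag{14}
$$

*Proof:* See Appendix B.

One rule can be nearly optimal for only a small set of prices. The volumes required by different prices therefore add up.

**Lemma 3:** Let $\kappa$ be a profile. Consider a sequence of systems, numbers $V\to\infty$, and finite sets $\mathcal S$ of readings. Suppose that, for every $F$, $\limsup V\mathcal E_F\le\kappa(p_F)$ and $\langle\mathbb 1\{Y\notin\mathcal S\}\rangle\to0$. Then

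$$
\liminf\ M\Delta^d|\mathcal S|/V^d\ \ge\ I(\kappa). \tag{15}
$$

*Proof:* See Appendix C.

### C. Piecewise Lyapunov Controller

We now take finite capacities such that, for a fixed $\alpha\in(0,1/2]$,

$$
V=(M\ell_1\cdots\ell_d)^{1/d}\to\infty,\qquad \min_i\ell_i\ge V^{1/2+\alpha}. \tag{16}
$$

Let $I(\kappa)<1$, and extend $\kappa$ to a positive continuous function on $\mathbb R^d$. We build the controller in three steps.

*1) Lyapunov matrices.* Take a cubic grid in the price space, and consider its closed cubes $U$ that meet $\Theta$. Let $3U$ be the concentric cube with three times the side. Let $\Sigma_U$ maximize the determinant over the convex hull of $\{\Sigma_F:p_F\in3U\}$, and set

$$
\Gamma_U=\tfrac4d\big(\min_{3U}\kappa\big)\Sigma_U^{-1}.
$$

The first-order condition for $\ln\det$, familiar from optimal design [18], is $\operatorname{tr}(\Sigma_U^{-1}\Sigma_F)\le d$. Thus

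$$
\operatorname{tr}(\Gamma_U\Sigma_F)\le4\kappa(p_F)\quad\text{whenever }p_F\in3U. \tag{17}
$$

For fixed $p\in\Theta$, the set $\{\Sigma_F:p_F=p\}$ is convex, because $\nabla q_F(p)$ and $\Sigma_F(p)$ are linear in $F$. By compactness, $\limsup\det\Sigma_U\le\mathcal D(p)$ as $U$ shrinks to $p$. The reverse Fatou lemma now lets us fix a grid so fine that every $3U$ lies in $\mathcal P$ and

$$
\sum_U\operatorname{vol}(U)/\det\Gamma_U<1. \tag{18}
$$

*2) Packing.* Let $b=V^{1/2+\alpha/4}$ and $b_1=V^{1/2+\alpha/2}$. Cover each set $V\Gamma_U^{-1}U$ by the grid cubes of side $b_1$ that meet it, and call these cubes *tiles*. For each memory state, fill $\mathcal X$ with disjoint cubes of side $b_1+4b$, called *rooms*. There are $(1-o(1))(V/b_1)^d$ rooms in total. By (18), there are fewer tiles than rooms for large $V$, so we give each tile its own room.

Suppose that tile $j$ belongs to $U$ and has center $v_j$, and that its room has center $x_j$ and memory state $m_j$. In this room, define

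$$
p_j(x)=\Gamma_U(x-x_j+v_j)/V. \tag{19}
$$

These prices are within $o(1)$ of $U$. *Well* $j$ is the set of states $(k,m_j)$ such that $\Delta k$ lies in the cube of side $b_1+2b$ centered at $x_j$. The states in no well form the *corridor*. For every $F$, some well $j$ has a point $x^*$ with $p_j(x^*)=p_F$ at distance at least $b$ inside its cube.

*3) Search.* Regard the states $(k,m)$ as a grid graph of dimension $d+1$. The corridor is connected. Indeed, $d\ge2$, and in each memory layer the wells are boxes far from one another and from the boundary. The reading $0$ joins the layers.

Split the edges into $2(d+1)$ matchings, according to the coordinate that changes and the parity of its smaller value. Call $\omega$ *good* if $P_{\max}\|g_n\|^2\ge\Delta$ for all $n$. Partition the good set into fixed sets $\Omega_a$ of positive measure, one for each matching $a$. For each of the $2d$ matchings that do not change $m$, choose $\Omega_a'\subset\Omega_a$ with probability $V^{-3d}$ under one fixed member of $\mathcal F$. Frames in these subsets are called *rare*.

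The controller can always *hold* its state by transmitting nothing and dropping the arrivals. In a good frame, it can also *move* to any neighboring state. It raises a queue coordinate by wasting $\Delta$, and lowers a backlog by dropping a further $\Delta$. It lowers a deficit by beaming $\Delta$ to that node while the other nodes dissipate their harvest.

**Algorithm 1.** Decision at state $(k,m)$ with current $\omega$

1. **If** $\omega\in\Omega'_a$ for some $a$, move to the partner of $(k,m)$ in matching $a$, or hold if there is none.
2. **Else if** $(k,m)$ is in well $j$, apply the price rule at $p_j(\Delta k)$ with no waste or drops, and keep $m$.
3. **Else if** $\omega\in\Omega_a$ and the partner in matching $a$ is a corridor state, move to it.
4. **Else** hold.

For large $V$, the wells are far from the boundary of $\mathcal X$. Line 2 then respects $C_{t,n}\le B_{t,n}$ and causes no overflow.

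### D. Performance Analysis

**Lemma 4:** Under Algorithm 1, the long-run fraction of frames spent in the corridor is at most $\exp(-cV^{\alpha/2})$ for large $V$. The constant $c>0$ and the threshold on $V$ do not depend on $F$ or the initial state.

*Proof:* See Appendix D.

**Lemma 5:** Algorithm 1 satisfies $V\mathcal E_F\le\kappa(p_F)+o(1)$, uniformly in $F$ and the initial state.

*Proof:* See Appendix E.

These lemmas give the main result.

**Theorem 1:** Let Assumptions 1 and 2 hold, let the capacities and $M$ satisfy (16), and let $\kappa$ be a profile. There exist controllers with $V\mathcal E_F\le\kappa(p_F)+o(1)$ for every $F\in\mathcal F$ if and only if

$$
\int_\Theta\mathcal D(p)\left(\frac N{2\kappa(p)}\right)^{2N}dp\ \le\ 1. \tag{20}
$$

When (20) holds, the controllers can be deterministic, the error term can be uniform in $F$, and the average drop rate can be $O(V^{-3d})$.

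*Proof:* For necessity, apply Lemma 3 with $\mathcal S$ equal to the set of all readings. Then $M\Delta^d|\mathcal S|/V^d\to1$, so $I(\kappa)\le1$.

For sufficiency, note that $I(\kappa+\delta)<1$ for every $\delta>0$. Apply Lemma 5 to $\kappa+\delta$, and let $\delta\to0$ slowly. Data are dropped only in rare frames and in the corridor, so Lemma 4 gives the drop rate. ∎

## V. DESIGN CONSEQUENCES

Inequality (20) has the form of Kraft's inequality. The integrand is the share of the state space that price $p$ must occupy, and the shares sum to at most one. Constant profiles give the minimax formula.

**Corollary 1:** Under the hypotheses of Theorem 1,

$$
\lim\ V\inf_{\text{controllers}}\ \sup_{F\in\mathcal F}\mathcal E_F=\kappa^*:=\frac N2\left(\int_\Theta\mathcal D(p)\,dp\right)^{1/(2N)}.
$$

*Proof:* Every constant above $\kappa^*$ is achievable. No positive constant below $\kappa^*$ is achievable along any subsequence. ∎

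Suppose that $\kappa^*>0$. In the regime (16), one more bit of memory is worth as much as doubling one battery or one buffer. A finer fixed resolution brings no first-order gain, since $\kappa^*$ does not depend on $\Delta$. For example, each of the following designs achieves excess power of order $\epsilon$.

| Each battery | Each data buffer | Memory in bits |
|---|---|---|
| $\epsilon^{-1}$ | $\epsilon^{-1}$ | $0$ |
| $\epsilon^{-1/2-\alpha}$ | $\epsilon^{-3/2+\alpha}$ | $0$ |
| $\epsilon^{-1/2-\alpha}$ | $\epsilon^{-1/2-\alpha}$ | $N(1-2\alpha)\log_2(1/\epsilon)$ |

The exponent $1/2$ in (16) cannot be lowered. If one capacity is $o(\sqrt V)$, then $V\mathcal E_F\to\infty$ for all controllers. This is the square-root bound of [7], and a proof for our model closes Appendix B.

The lower bound also covers infinite data buffers, as used in [1].

**Corollary 2:** Suppose that Assumptions 1 and 2 hold and that $\Theta$ has positive volume. There are $c,\epsilon_0>0$ with the following property. Every system with $\sup_F\mathcal E_F\le\epsilon\le\epsilon_0$, with finite or infinite data buffers, satisfies

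$$
M\prod_{i=1}^d(1+\bar x_i)\ge c\,\epsilon^{-d},\qquad \bar x_i=\sup_F\langle X_i\rangle .
$$

In particular, if $M=1$, some mean backlog or battery deficit is $\Omega(1/\epsilon)$ for some $F$.

*Proof:* Otherwise there is a sequence with $\epsilon\to0$ and $M\epsilon^d\prod_i(1+\bar x_i)\to0$. Let $\mathcal S$ contain the readings of the states in $\prod_i[0,j(1+\bar x_i)]$, where $j\to\infty$ so slowly that $M\epsilon^d|\mathcal S|\to0$. By Markov's inequality, Lemma 3 applies with $V=1/\epsilon$ and $\kappa=1$. It gives $I(1)\le0$, a contradiction. ∎

## VI. CONCLUSION

In this paper, we have found the first-order tradeoff among power, storage, and memory in a WPCN with unknown smooth statistics and finite-resolution queue readings. In the regime (16), one integral inequality describes all achievable continuous profiles. When the set of possible prices has positive volume, storage of order $1/\epsilon$ is the unavoidable cost of using only the current state.

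The results concern long-run averages and a fixed number of nodes. Algorithm 1 establishes achievability, but its search may take too long for practical use. Future work could address the convergence time, finite-state channels, and the constant when a capacity is of order $\sqrt V$.

## APPENDIX A
## PROOF OF LEMMA 1

*Part 1.* Almost surely, $\lambda_1$ is simple and differs from $1$, and the positive $\sigma_n$ are distinct. The maximizer in (7) is unique. Hence $(P_p,\xi_p)$ is almost surely unique, and it is continuous at $p$ because the action set is compact. Bounded convergence gives the claims about $\nabla q_F$ and $\Sigma_F(p)$.

The substitution $g_n\mapsto g_n/\sqrt{y_n}$ moves all dependence of $\mathbb E(\lambda_1-1)^+$ on $y$ into the density. This term is therefore $C^2$.

For the data term, fix $t>0$, and let $u=t/(z_nW)$ and $v=y_n/(z_nW)$. Then $\sigma_n\le t$ if and only if

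$$
|h_n|^2\le b_n(t):=\min_{0<C\le\rho_{\max}}(e^{u+vC}-1)/C .
$$

Let $x\in(0,1)$ solve $u=-x-\ln(1-x)$. It is a smooth function of $\sqrt u$, including at $0$. If $x\le v\rho_{\max}$, then $b_n=v/(1-x)$. Otherwise $b_n=(e^{u+v\rho_{\max}}-1)/\rho_{\max}$.

The minimizer is unique, so $b_n$ is $C^1$ in $p$. Both expressions have second derivatives that are locally bounded in $p$, uniformly for bounded $t$. For a given $p$, the switch between them occurs for at most one $t$. Finally,

$$
\mathbb E\max_n\sigma_n=\int_0^\infty\big(1-\Pr[\,|h_n|^2\le b_n(t)\ \text{for all }n\,]\big)\,dt .
$$

The integrand vanishes for large $t$ and is $C^2$ in $(b_n)$. By dominated convergence, this term is $C^2$, and both Hessians are continuous in $(F,p)$.

*Part 2.* At $p_F$, we have $\mathbb ED_n=\mathbb EA_n>0$ and hence $\mathbb ER_n=\mathbb EC_n>0$. Thus $\Pr[\lambda_1>1]>0$ and $h_{\max}^2>y_n/(z_nW)$. The two terms studied above are convex in $p$. It suffices to show that one of them has positive curvature in each direction $(a,a')\ne0$.

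First let $a\ne0$. The derivative of $\lambda_1$ in direction $a$ is $\lambda_1'=\lambda_1\sum_n(a_n/y_n)|u_n|^2$, where $(u_n)$ is the top left singular vector of the matrix with rows $\sqrt{y_n}g_n$. Start from a channel with a simple $\lambda_1>1$. Left multiplication by a unitary matrix near the identity can make $\lambda_1'\ne0$, and scaling down then makes $\lambda_1=1$. The density is positive near the resulting channel. Hence $\Pr[|\lambda_1-1|\le cs,\ |\lambda_1'|\ge2c]\ge c's$ for small $s$ and some $c,c'>0$. Since $\lambda_1$ is convex in $y$, the second difference of $\mathbb E(\lambda_1-1)^+$ with step $sa$ is at least

$$
\mathbb E\big(s|\lambda_1'|-|\lambda_1-1|\big)^+\ge cc's^2 .
$$

Next let $a=0$ and $a'_n\ne0$. Let $E_n$ be an event of positive probability on which $|h_n|^2$ is slightly above $y_n/(z_nW)$ and the other nodes are below their thresholds, all by fixed margins. On $E_n$, we have $C_n=z_nW/y_n-1/|h_n|^2\in(0,\rho_{\max})$ and $\partial^2\sigma_n/\partial z_n^2=W/z_n>0$.

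Thus $H_F\succ0$. Uniqueness and continuity of $p_F$ follow from concavity and Part 1.

*Part 3.* Suppose that $E_n$ occurs in frame $n$ for each $n\le N$. Given the energy channels, the first $N$ coordinates of the sum have a density, through the $C_n$. Given all channels, the last $N$ coordinates have a density, through the arrivals. The sum therefore has a density on this event. A singular $\Sigma_F$ would confine it to a hyperplane. ∎

*Example.* Let $F_0$ be a $C^2$ density that is positive exactly on $\Omega$ and symmetric in the nodes. Suppose that some rule has $\mathbb E\xi<0$. By Slater's condition, $q_{F_0}$ has a symmetric maximizer $(y,z)$ with value $P^*(F_0)>0$. Since $q_{F_0}(0,z)\le0$ and $q_{F_0}(y,0)\le0$, this maximizer is positive. Take $\gamma>z_1$.

Let $\chi$ be a smooth, mean-zero function close to $\xi_{p_{F_0}}$ in $L^2(F_0)$, and let $\mathcal F=\{F_0(1+a^T\chi):\|a\|\le a_0\}$. By the implicit function theorem, the map $a\mapsto p_F$ has the invertible Jacobian $H_{F_0}^{-1}\mathbb E[\xi_{p_{F_0}}\chi^T]$ at $0$. For small $a_0$, both assumptions hold and $\Theta$ has nonempty interior.

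## APPENDIX B
## PROOF OF LEMMA 2

We omit the subscript $F$ and write $\xi^*=\xi_{p_F}$. For each system, let $t$ be uniform on $\{1,\dots,\tau\}$. Choose $\tau\ge1/\epsilon$ so large that

$$
\mathbb Er_t\le\epsilon,\qquad \mathbb E\|X_{\tau+1}-X_1\|\le\epsilon\tau,\qquad \Pr[Y_t\notin\mathcal S]\to0 .
$$

Let $\nu$ be the law of $X_t$. Shifting $t$ by a fixed number of frames changes any law by $o(1)$ in total variation.

Fix a large $L$. Let $\varphi$ be the density proportional to $e^{-\|x\|/L}$, and let $f=\nu*\varphi$. We write $\eta$ for any quantity with $\lim_{L\to\infty}\limsup_{\epsilon\to0}|\eta|=0$.

*Step 1: The increments are nearly optimal.* We have $r_t\to0$ in probability. Since $p_F\in\mathcal P$, the same holds for $s_t$, for $o_t$, and for the suboptimality in (6). Compactness of the action set and Lemma 1 give

$$
\zeta_t-\xi^*(\omega_t)\to0\quad\text{in probability.} \tag{21}
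$$

The increments are bounded, and $\omega_t$ is independent of $X_t$. Hence $\mathbb E[\zeta_t\zeta_t^T\mid X_t]\to\Sigma$ in $L^1$. There are thus sets $\mathcal A$ with $\nu(\mathcal A)\to1$ on which this conditional expectation is at least $(1-o(1))\Sigma$.

*Step 2: Nearby cells have nearly equal probabilities.* Let $\mu_j$ be the law of a sum of $j$ independent copies of $\xi^*$. The convolution of two bounded integrable functions is continuous. So, by Lemma 1, $\mu_{2N}$ dominates a positive multiple of the uniform law on a cube.

It follows that $\mu_j$ is a mixture of translates of $i$-fold convolutions of this uniform law, where $i$ is binomial and tends to infinity with $j$. Each coordinate of such a convolution has a unimodal density of height $O(i^{-1/2})$. A shift by $x$ therefore changes it by $O(\|x\|/\sqrt i)$ in $L^1$. Hence $\delta_j:=\|\mu_j-\mu_j*\varphi\|_1\to0$.

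Fix $j$, and let $X'=X_t+\sum_{i=0}^{j-1}\xi^*(\omega_{t+i})$. Its law is $\nu*\mu_j$. By (21), $X'-X_{t+j}\to0$ in probability, so $\|\nu*\mu_j*\varphi-f\|_1\to0$. The law of $X'$ is therefore within $\delta_j+o(1)$ of $f$.

On each cell, $f$ varies by a factor of at most $e^{\sqrt d\Delta/L}$. It thus gives mass $O(s)$ to the points within distance $s$ of a cell boundary. Consequently, $X'$ and $X_{t+j}$ lie in different cells with probability at most $\delta_j+o(1)$.

Let $\bar\nu$ be the density that spreads the $\nu$-mass of each cell uniformly over that cell. Letting $j\to\infty$ gives $\|\bar\nu-f\|_1=\eta$. Define

$$
u=\min\{\bar\nu,\ (\nu\mathbb 1_{\mathcal A})*\varphi\}
$$

on the cells of $\mathcal S$, and $u=0$ elsewhere. Then $u\le f$ and $\int u=1-\eta$. Let $\hat u=u/\int u$.

*Step 3: A Lyapunov function from optimal transport.* Let $v$ be any function of $X_t$ that tends to zero uniformly. Apply (10) at $p_F+v$, subtract (11), and take expectations. Since $\nabla q(p_F)=0$, we get

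$$
\mathbb E[v^T\zeta_t]\ge\mathbb E[q(p_F+v)-q(p_F)]-\epsilon\ge-\epsilon-(\tfrac12+o(1))\,\mathbb E[v^THv]. \tag{22}
$$

Let $G$ be the Gaussian density with mean zero and covariance $(\beta H)^{-1}$, conditioned on $\beta v^THv\le L^2$. We use the Brenier–McCann theorem [19], [20, Theorem 4.4]. For probability densities $f$ and $G$ on $\mathbb R^d$, it gives a convex function $\psi$ such that $\nabla\psi$ maps $f$ to $G$ and

$$
f=G(\nabla\psi)\det\nabla^2\psi\qquad f\text{-almost everywhere.} \tag{23}
$$

Here $\nabla^2\psi$ is the density of the absolutely continuous part of the distributional Hessian.

In our case, $f>0$ everywhere, so $\psi$ is Lipschitz with constant $O(L\sqrt\epsilon)$. Let $\Psi=\psi*\varphi$. This function is $C^2$, and its Hessian is the convolution of $\varphi$ with a positive semidefinite measure. Hence $\nabla^2\Psi\succeq(\nabla^2\psi)*\varphi$ and $\nabla^2\Psi(x+x')\succeq e^{-\|x'\|/L}\nabla^2\Psi(x)$.

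Put $v=\nabla\Psi(X_t)$. The choice of $\tau$ and Taylor's formula give

$$
o(\epsilon)=\mathbb E[\Psi(X_{t+1})-\Psi(X_t)]\ge\mathbb E[v^T\zeta_t]+\tfrac{1-\eta}2\,\mathbb E[\zeta_t^T\nabla^2\Psi(X_t)\zeta_t].
$$

By Jensen's inequality, $\mathbb E[v^THv]\le\int\nabla\psi^TH\nabla\psi\,f\le d/\beta=2\epsilon$. We now use (22), restrict the last expectation to $\{X_t\in\mathcal A\}$, and apply Step 1. This yields

$$
\int\operatorname{tr}(\Sigma\nabla^2\psi)\,\hat u\le(4+\eta)\epsilon=(1+\eta)\,2d/\beta. \tag{24}
$$

*Step 4: From curvature to volume.* The arithmetic–geometric mean inequality gives $\operatorname{tr}(\Sigma\nabla^2\psi)\ge d(\det\Sigma\det\nabla^2\psi)^{1/d}$. Insert (23) into (24), use $\hat u\le(1+\eta)f$, and apply Jensen's inequality to the logarithm. We obtain

$$
\int\hat u\ln\hat u\le\int\hat u\ln G(\nabla\psi)+d\ln\frac2\beta-\ln\det\Sigma+\eta .
$$

Under $f$, the variable $\beta\nabla\psi^TH\nabla\psi$ is chi-square with $d$ degrees of freedom, conditioned to be at most $L^2$. Since $u\le f$ and $\int u=1-\eta$, the Cauchy–Schwarz inequality shows that its mean under $\hat u$ is at least $d-\eta$. Substituting the formula for $G$ gives

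$$
-\int\hat u\ln\hat u\ge\frac d2\ln\frac{\pi\beta}2+\ln\frac{\det\Sigma}{\sqrt{\det H}}+\frac d2-\eta. \tag{25}
$$

Let $r(x)=\min_mr_F(p_F;\lfloor x/\Delta\rfloor,m)$. It is constant on cells, and $u\le\bar\nu$. By (10), $\int ru\le\mathbb E\,r(X_t)\le\epsilon$. One more use of Jensen's inequality gives

$$
\ln\Big(\Delta^d\sum_{k\in\mathcal S}e^{-\beta r(\Delta k)}\Big)\ge-\int\hat u\ln\hat u-\beta\int r\hat u\ge-\int\hat u\ln\hat u-\frac d2-\eta .
$$

Combining this with (25) and letting $L\to\infty$ proves (14). ∎

*The square-root bound.* Suppose that $\ell_i=o(\sqrt V)$ and $\mathcal E_F<\epsilon=O(1/V)$ along a sequence. Take $\Psi(x)=\theta\epsilon x_i^2/2$ with $\theta$ fixed. Then $\|\nabla\Psi\|^2=o(\epsilon)$ on $\mathcal X$. By (21) and (22), the mean drift of $\Psi$ is at least $(\theta\Sigma_{ii}/2-1-o(1))\epsilon$. It is also $o(\epsilon)$, which is impossible for $\theta>2/\Sigma_{ii}$.

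## APPENDIX C
## PROOF OF LEMMA 3

*Step 1: Nearby prices come from nearby laws.* Let $p_0\in\Theta$ be a Lebesgue density point of $\Theta$. The convex set $\{\nabla q_F(p_0):F\in\mathcal F\}$ contains $0$. We claim that $0$ is an interior point.

Otherwise, there is a unit vector $v$ with $v^T\nabla q_F(p_0)\ge0$ for all $F$. For $p_F$ near $p_0$, Lemma 1 gives $\nabla q_F(p_0)=\bar H(p_F-p_0)$ with $cI\preceq\bar H\preceq c'I$, uniformly in $F$. The vector $p_F-p_0$ then avoids a fixed cone around $-v$. This is impossible at a density point.

Choose $F_0$ with price $p_0$ and $\det\Sigma_{F_0}=\mathcal D(p_0)$. By the claim and continuity, the set $\{\nabla q_F(p):F\in\mathcal F\}$ contains a fixed ball around $0$ for all $p$ near $p_0$. Also, $\nabla q_{F_0}(p)=O(\|p-p_0\|)$. Hence some mixture $F_p=(1-s)F_0+sF'$, with $F'\in\mathcal F$ and $s=O(\|p-p_0\|)$, has price $p$.

Fix a small $\delta>0$, and write $H_0=H_{F_0}$. On every sufficiently small closed ball $U$ centered at $p_0$, the following hold:

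- $F_p\ge(1-\delta)F_0$ and $-\nabla^2q_{F_0}(p)\succeq(1-\delta)H_0$;
- $\det\Sigma_{F_p}/\sqrt{\det H_{F_p}}\ge(1-\delta)\mathcal D(p_0)/\sqrt{\det H_0}$;
- $\mathcal D(p)\le(1+\delta)\mathcal D(p_0)$ and $|\kappa(p)/\kappa(p_0)-1|\le\delta$.

*Step 2: One ball.* Let $\epsilon=(1+2\delta)\kappa(p_0)/V$ and $\beta=d/(2\epsilon)$. Define

$$
T_U(k,m)=\Big(\frac\beta{2\pi}\Big)^{d/2}\sqrt{\det H_0}\int_Ue^{-(1-\delta)\beta r_{F_0}(p;k,m)}\,dp .
$$

The function $r_{F_0}(\cdot\,;k,m)$ is nonnegative and strongly convex on $U$. If $\hat p$ minimizes it over $U$, then it is at least $\frac{1-\delta}2(p-\hat p)^TH_0(p-\hat p)$. A Gaussian integral gives

$$
T_U(k,m)\le(1-\delta)^{-d}. \tag{26}
$$

The integrand in (12) is nonnegative, so $r_{F_p}(p;k,m)\ge(1-\delta)r_{F_0}(p;k,m)$. Apply Lemma 2 to each $F_p$, and use Fatou's lemma in the integral that defines $T_U$. This gives

$$
\liminf\,(2/\beta)^d\Delta^d\sum_{k\in\mathcal S,\,m}T_U(k,m)\ge(1-\delta)\mathcal D(p_0)\operatorname{vol}(U).
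$$

By the choice of $\beta$ and $U$,

$$
\liminf\frac{\Delta^d}{V^d}\sum_{k\in\mathcal S,\,m}T_U(k,m)\ge(1-O(\delta))\int_U\mathcal D(p)\Big(\frac d{4\kappa(p)}\Big)^ddp. \tag{27}
$$

*Step 3: Different balls use different states.* By Vitali's covering theorem, finitely many disjoint balls $U_i$ of this kind carry all but $\delta$ of the integral $I(\kappa)$. Let $F_i$ be the law chosen at the center of $U_i$.

Take $p\in U_i$ and $p'\in U_j$ with $i\ne j$, and let $\bar p$ be their midpoint. For any state $(k,m)$, which we omit from the notation,

$$
\begin{aligned}
r_{F_i}(p)+\Lambda r_{F_j}(p')&\ge r_{F_i}(p)+r_{F_i}(p')-2r_{F_i}(\bar p)\\
&=2q_{F_i}(\bar p)-q_{F_i}(p)-q_{F_i}(p')\ge c>0 .
\end{aligned}
$$

The last bound follows from compactness, because $q_{F_i}$ is concave and is strictly concave near $U_i$. The constant $c$ does not depend on the controller.

For each state, therefore, $\min_{U_i}r_{F_i}\ge c/(1+\Lambda)$ for all but at most one $i$. For those indices, $T_{U_i}$ is exponentially small in $V$. By (26), $\sum_iT_{U_i}(k,m)\le(1-\delta)^{-d}+o(1)$, uniformly in $(k,m)$. Summing (27) over $i$ and letting $\delta\to0$ proves (15). ∎

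## APPENDIX D
## PROOF OF LEMMA 4

In this appendix and the next, $c$ and $c'$ are positive constants that may change from line to line. They do not depend on $F$, $V$, or the well.

*Step 1: Drift in a well.* For well $j$ with matrix $\Gamma=\Gamma_U$, define

$$
\Phi_j(x)=\tfrac V2\,(p_j(x)-p_F)^T\Gamma^{-1}(p_j(x)-p_F).
$$

Its gradient is $p_j(x)-p_F$, and its Hessian is $\Gamma/V$. Condition on a state in this well. Let $p=p_j(\Delta Y_t)=p_j(X_t)+O(1/V)$, and set

$$
u=\|p-p_F\|,\qquad J=-(p-p_F)^T\nabla q_F(p).
$$

We have $J\ge cu^2$. For small $u$, this follows from Lemma 1. It extends to all our prices by concavity along the segment from $p_F$ to $p$, since $u$ is bounded. Also, $\|\nabla q_F(p)\|\le c'u$.

Write $\partial$ for the change over one frame. Expanding the quadratic gives

$$
|\partial\Phi_j|\le c'(u+V^{-1}),\qquad cu^2-c'V^{-2}\le\Phi_j/V\le c'(u^2+V^{-2}), \tag{28}
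$$

$$
\mathbb E[\partial\Phi_j]=-J+\frac{\operatorname{tr}(\Gamma\Sigma_F(p))}{2V}+O(u/V+V^{-3d}). \tag{29}
$$

The term $V^{-3d}$ accounts for rare frames. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain, for a small constant $s>0$,

$$
\mathbb E[e^{s\partial\Phi_j}]\le1+(c'-c\Phi_j)/V. \tag{30}
$$

*Step 2: The edge of the correct well is rarely visited.* Let $j$ be the well with the point $x^*$ from Section IV-C. Let $\Phi_0$ be the infimum of $\Phi_j$ over the points of $\mathcal X$ outside the cells of this well. Then $\Phi_0\ge cb^2/V=cV^{\alpha/2}$. Let $\mathcal B=\{m=m_j,\ \Phi_j<\Phi_0\}$.

Consider the bounded function equal to $e^{s\Phi_j}$ on $\mathcal B$ and to $e^{s\Phi_0}$ elsewhere. Outside $\mathcal B$, its drift is nonpositive. In $\mathcal B$, the memory state cannot change, so (30) bounds its drift by $e^{s\Phi_j}(c'-c\Phi_j)/V$. Averaging over time gives

$$
\langle\mathbb 1_{\mathcal B}\,e^{s\Phi_j}(c\Phi_j-c')\rangle\le0 .
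$$

For $\Phi\ge0$, we have $e^{s\Phi}(c\Phi-c')\ge e^{s\Phi}-O(1)$. Hence $\langle\mathbb 1_{\mathcal B}e^{s\Phi_j}\rangle=O(1)$. The shell $\mathcal B'=\mathcal B\cap\{\Phi_j\ge\Phi_0/2\}$ therefore has long-run frequency $O(e^{-s\Phi_0/2})$.

*Step 3: The shell is reachable from the corridor.* The set $\{\Phi_j<\Phi_0\}$ is an ellipsoid centered at $x^*$, with bounded eccentricity and radius at least $cb$. By the definition of $\Phi_0$, a cell outside well $j$ lies within distance $O(1)$ of it. Since the wells are far apart, this cell gives a corridor state $(k_0,m_j)$. From there, $O(1)$ prescribed rare moves toward $x^*$ reach a cell that lies entirely in the shell. These moves have probability at least $V^{-c'}$.

In the absence of rare frames, the state moves on the corridor as a Markov chain. The chain is symmetric, since both directions of an edge use the same set $\Omega_a$. It has $n=O(V^d)$ states, and each edge has probability at least $c$. Its mean return times equal $n$, so the mean time to reach a given neighbor is at most $n/c$. All mean hitting times are therefore at most $n^2/c$.

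A rare frame occurs within $2n^2/c$ frames with probability $o(1)$. So, from any corridor state, $(k_0,m_j)$ is reached within that time with probability at least $1/4$. By the strong Markov property, $\mathcal B'$ is reached within $t_0=O(V^{2d})$ frames with probability at least $V^{-c'}$. Hence

$$
\Pr[\text{corridor at }t]\le V^{c'}\sum_{i=1}^{t_0}\Pr[\mathcal B'\text{ at }t+i].
$$

Averaging over $t$ and using Step 2 proves the lemma. ∎

## APPENDIX E
## PROOF OF LEMMA 5

We keep the notation of Step 1 in Appendix D and condition on a state in any well $j$. By (11) and Lemma 1,

$$
\mathbb Er_t=q_F(p)-q_F(p_F)+J+O(V^{-3d}).
$$

As $u\to0$, Taylor's formula gives $q_F(p)-q_F(p_F)+J=(\frac12+o(1))J$, uniformly in $F$. For each $\delta>0$, there is thus a constant $c_\delta$ with

$$
\mathbb Er_t\le\tfrac{1+\delta}2J+c_\delta u^4+O(V^{-3d}). \tag{31}
$$

From (28), (29), and $\partial(\Phi_j^2)=2\Phi_j\partial\Phi_j+(\partial\Phi_j)^2$, we also have

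$$
\mathbb E[\partial(\Phi_j^2)]/V\le-cu^4+O(u^2/V+V^{-3}). \tag{32}
$$

Let $\Xi_j=(\frac12+\delta)\Phi_j+(c_\delta/c)\Phi_j^2/V$, with $c$ as in (32). Combining (29), (31), and (32) gives

$$
\mathbb E[r_t+\partial\Xi_j]\le-\frac\delta2J+(1+2\delta)\frac{\operatorname{tr}(\Gamma\Sigma_F(p))}{4V}+O_\delta(u/V+V^{-2}).
$$

If $u\ge V^{-1/4}$, the right side is negative for large $V$. If $u<V^{-1/4}$, then $p_F\in3U$ for large $V$, and $\Sigma_F(p)=\Sigma_F+o(1)$. By (17), in both cases,

$$
\mathbb E[r_t+\partial\Xi_j]\le\big((1+2\delta)\kappa(p_F)+o(1)\big)/V. \tag{33}
$$

Let $\Xi$ equal $\Xi_j$ in room $j$ with memory state $m_j$, and let it be zero outside the assigned rooms. Then $0\le\Xi\le O_\delta(V)$. A step from a well stays in the same room, so (33) holds for $\Xi$ at every well state.

At a corridor state, $r_t+\partial\Xi=O_\delta(V)$. By Lemma 4, these states contribute $o(1/V)$ to the time average. The increments of $\Xi$ telescope, so (11) gives

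$$
V\mathcal E_F\le(1+2\delta)\kappa(p_F)+o(1),
$$

uniformly in $F$ and the initial state. Since $\delta$ is arbitrary, the lemma follows. ∎

## REFERENCES

[1] K. W. Choi and D. I. Kim, "Stochastic optimal control for wireless powered communication networks," *IEEE Trans. Wireless Commun.*, vol. 15, no. 1, 2016.

[2] H. Ju and R. Zhang, "Throughput maximization in wireless powered communication networks," *IEEE Trans. Wireless Commun.*, vol. 13, no. 1, 2014.

[3] L. Liu, R. Zhang, and K.-C. Chua, "Multi-antenna wireless powered communication with energy beamforming," *IEEE Trans. Commun.*, vol. 62, no. 12, 2014.

[4] M. J. Neely, *Stochastic Network Optimization With Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[5] M. Movahednasab *et al.*, "An energy-efficient controller for wirelessly-powered communication networks," arXiv:1905.05958, 2019.

[6] X. He *et al.*, "Energy-efficient online scheduling for wireless powered mobile edge computing networks," arXiv:2603.07984, 2026.

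[7] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, no. 5, 2002.

[8] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, vol. 53, no. 9, 2007.

[9] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," *IEEE Trans. Autom. Control*, vol. 56, no. 4, 2011.

[10] L. Huang, X. Liu, and X. Hao, "The power of online learning in stochastic network optimization," arXiv:1404.1592, 2014.

[11] R. Srivastava and C. E. Koksal, "Basic performance limits and tradeoffs in energy-harvesting sensor nodes with finite data and energy storage," *IEEE/ACM Trans. Netw.*, vol. 21, no. 4, 2013.

[12] K. Xu and Y. Zhong, "Information and memory in dynamic resource allocation," arXiv:1904.08365, 2019.

[13] F. T. Leighton and R. L. Rivest, "Estimating a probability using finite memory," *IEEE Trans. Inf. Theory*, vol. 32, no. 6, 1986.

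[14] T. Berg, O. Ordentlich, and O. Shayevitz, "Statistical inference with limited memory: A survey," arXiv:2312.15225, 2023.

[15] D. Cordero-Erausquin, "Some applications of mass transport to Gaussian-type inequalities," *Arch. Ration. Mech. Anal.*, vol. 161, 2002.

[16] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inf. Theory*, vol. 30, no. 4, 1984.

[17] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, vol. 41, no. 3, 1970.

[18] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

[19] R. J. McCann, "Existence and uniqueness of monotone measure-preserving maps," *Duke Math. J.*, vol. 80, no. 2, 1995.

[20] R. J. McCann, "A convexity principle for interacting gases," *Adv. Math.*, vol. 128, no. 1, 1997.
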